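# On the longest chain of faces in lifts of the completely positive and copositive cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completely positive and copositive cones of order $n$ are known to have chains of faces of the largest possible length, $\frac{n(n+1)}2+1$. We ask whether these chains can be broken up by a lift, that is, by writing the cone as a linear image of a linear section of a product of at most $m$ closed convex cones of arbitrary finite dimensions. For the completely positive cone, a factor with a chain of length $(1-o(1))\frac{n^2}2$ is unavoidable if and only if $m=2^{o(n)}$. In that range, some factor also has distance to polyhedrality at least $(1-o(1))\frac{n^2}4$. For unrestricted $m$ and $n\ge2$, we construct lifts of both cones in which no factor has a chain longer than $n+1$, which is optimal. For the copositive cone, we obtain the quadratic lower bounds only for the duals of the factors of a strictly feasible lift.

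## 1 Introduction

Many hard optimization problems can be written as linear problems over the completely positive cone $\mathcal{CP}^n$ or the copositive cone $\mathcal{COP}^n$. Their standard approximations, the doubly nonnegative cone $\mathcal{DNN}^n$ and its dual $\mathcal{SPN}^n$, are handled by splitting them into simpler cones. In general, a *lift* [9] of a cone $\mathcal C$ with *factors* $\mathcal K_1,\dots,\mathcal K_m$ is a representation
$$\mathcal C=\pi\big((\mathcal K_1\times\dots\times\mathcal K_m)\cap\mathcal L\big),\tag{1.1}$$
where each $\mathcal K_i$ is a finite-dimensional closed convex cone, $\mathcal L$ is a linear subspace, and $\pi$ is a linear map.

We study how lifting affects two measures of a cone $\mathcal K$: the length $\ell_{\mathcal K}$ of its longest chain of faces and its distance to polyhedrality $\ell_{\rm poly}(\mathcal K)$. Put $T_n:=\frac{n(n+1)}2$ and let $n\ge2$. Nishijima [15] showed that both measures take their largest possible values, $T_n+1$ and $T_n-2$, on every closed convex cone between $\mathcal{CP}^n$ and $\mathcal{DNN}^n$ or between $\mathcal{SPN}^n$ and $\mathcal{COP}^n$. For $\mathcal{DNN}^n$, however, the long chain disappears once semidefiniteness and nonnegativity are treated separately. Lourenço, Muramatsu, and Tsuchiya [14] used this separation to bound singularity degrees over $\mathcal{DNN}^n$ by $n$.

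To see whether the same can happen for $\mathcal{CP}^n$ and $\mathcal{COP}^n$, define
$$\lambda(\mathcal C,m):=\min\Big\{\max_i\ell_{\mathcal K_i}\ \Big|\ (1.1)\text{ is a lift of }\mathcal C\text{ with at most }m\text{ factors}\Big\}.$$
The result of [15] concerns $m=1$. Our main result (Theorem 3.3) is that, for all $m\ge2$,
$$\lambda(\mathcal{CP}^n,m)\ \ge\ \Big(1-15\Big(\frac{\ln m}n\Big)^{1/3}\Big)\frac{n^2}2 .$$
The theorem gives a similar bound, with leading term $n^2/4$, for the distance to polyhedrality.

In the other direction, we show that $\lambda(\mathcal{CP}^n,2^k)\le T_{n-k}+n+2$ for $0\le k\le n$. Hence the chain length found in [15] persists asymptotically exactly when $m=2^{o(n)}$ (Corollary 3.7). For $n\ge2$ and sufficiently many factors, both $\lambda(\mathcal{CP}^n,m)$ and $\lambda(\mathcal{COP}^n,m)$ equal $n+1$ (Corollary 3.7 and Theorem 4.4). This is the chain length of the positive semidefinite cone, although neither cone has a semidefinite lift when $n\ge5$ [2].

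The closest earlier result is that of Saunderson [19], which builds on work of Fawzi [6] and Averkov [1] and yields $\lambda\ge n+1$ for both cones and every $m$. Distributing the chain of [15] among the factors yields $\lambda\ge T_n/m+1$. Both bounds are linear in $n$ once $m\ge n$, and we know of no better earlier bound. For the correlation polytope, exponential lower bounds on the number of factors are known when the factors are rays [8, 11] or positive semidefinite cones of fixed order [7]. There are also strong bounds on the size of general semidefinite formulations [12, 20]. Those results restrict the type of the factors, whereas we restrict neither their type nor their dimension.

For the lower bound, we encode $0/1$ vectors in a face of $\mathcal{CP}^n$, as in Burer's reformulation [3]. On that face we use the inequality $(z-1)(z-2)\ge0$ for integers $z$. Such inequalities appear in Padberg's work [16], and Lee and Wei [13] used this one to bound a square root rank. The main new step is a coloring lemma that finds almost $n^2/2$ independent inequalities enforced by a single factor. Its proof borrows the idea of passing through overlapping rectangles from Razborov's treatment of set disjointness [17]. For the upper bounds, we split each cone into non-closed cones with short chains and then replace these by closed cones.

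Section 2 fixes notation and proves three general lemmas. Sections 3 and 4 treat $\mathcal{CP}^n$ and $\mathcal{COP}^n$, respectively, and Section 5 lists the remaining questions.

## 2 Preliminaries

Write $[n]:=\{1,\dots,n\}$. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal S^n_+$ and $\mathcal N^n$ be its cones of positive semidefinite and entrywise nonnegative matrices. The convex cone $\mathcal{CP}^n$ is generated by the matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\in\mathbb R^n_+$, and its dual is $\mathcal{COP}^n$. We set $\mathcal{DNN}^n:=\mathcal S^n_+\cap\mathcal N^n$ and $\mathcal{SPN}^n:=\mathcal S^n_++\mathcal N^n$. The principal submatrix of $\mathbf A$ indexed by $J$ is $\mathbf A_J$.

A *zero* of $\mathbf A\in\mathcal{COP}^n$ is a vector $\mathbf u\in\mathbb R_+^n$ with $\mathbf u^\top\mathbf A\mathbf u=0$. The first- and second-order optimality conditions at a zero give
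$$\mathbf A\mathbf u\ge\mathbf 0,\qquad(\mathbf A\mathbf u)_j=0\ \text{ for } j\in\operatorname{supp}\mathbf u,\qquad\mathbf A_{\operatorname{supp}\mathbf u}\succeq\mathbf O.\tag{2.1}$$

Let $\mathcal K$ be a convex cone containing $0$, not necessarily closed. A *face* is a nonempty convex subcone $\mathcal F$ such that $x,y\in\mathcal K$ and $x+y\in\mathcal F$ imply $x,y\in\mathcal F$. The smallest face containing a set $\mathcal Y\subseteq\mathcal K$ is
$$\operatorname{face}_{\mathcal K}(\mathcal Y)=\Big\{x\in\mathcal K\ \Big|\ \sum_{y\in\mathcal Y'}y-\varepsilon x\in\mathcal K\text{ for some finite }\mathcal Y'\subseteq\mathcal Y\text{ and }\varepsilon>0\Big\}.\tag{2.2}$$
A face $\mathcal F$ equals $\operatorname{face}_{\mathcal K}(x)$ exactly when $x$ lies in its relative interior $\operatorname{ri}\mathcal F$, and a strict inclusion of faces raises the dimension [18, Section 18].

The number $\ell_{\mathcal K}$ is the largest number of faces in a strictly increasing chain. For closed $\mathcal K$, the number $\ell_{\rm poly}(\mathcal K)$ is the largest number of non-polyhedral faces in such a chain. This agrees with the definition in [14, 15], because the smallest face is a subspace. Recall that $\ell_{\mathcal S^n_+}=\ell_{\mathbb R^n_+}=n+1$.

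Given a lift (1.1), fix for each $X\in\mathcal C$ a preimage $z(X)=(z_1(X),\dots,z_m(X))$ in $(\mathcal K_1\times\dots\times\mathcal K_m)\cap\mathcal L$. For $\mathcal Y\subseteq\mathcal C$, put
$$\mathcal G_i(\mathcal Y):=\operatorname{face}_{\mathcal K_i}(z_i(\mathcal Y)).$$
The following observation is standard.

**Lemma 2.1.** *If $X\in\mathcal C\setminus\operatorname{face}_{\mathcal C}(\mathcal Y)$, then $z_i(X)\notin\mathcal G_i(\mathcal Y)$ for some $i$.*

*Proof.* Otherwise, apply (2.2) in each factor. Let $\mathcal Y'$ be the union of the finite subsets of $\mathcal Y$ obtained, and let $\varepsilon$ be the least of the constants. Then $\sum_{Y\in\mathcal Y'}z(Y)-\varepsilon z(X)$ lies in the product cone and in $\mathcal L$. Applying $\pi$ gives $X\in\operatorname{face}_{\mathcal C}(\mathcal Y)$, a contradiction. ∎

**Lemma 2.2** (a consequence of [19]). *Let $n\ge2$, and let $\mathcal C$ be one of $\mathcal{CP}^n$, $\mathcal{DNN}^n$, $\mathcal{SPN}^n$, and $\mathcal{COP}^n$. Then $\lambda(\mathcal C,m)\ge n+1$ for every $m$.*

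*Proof.* We use [19, Theorem 1.4] in the following form. Suppose that a closed, pointed, full-dimensional convex cone has an infinite set of extreme rays such that, for any $k$ of them, some element of the dual cone vanishes on those $k$ and is positive on the rest of the set. Then every lift has a factor with $\ell_{\mathcal K_i}\ge k+2$.

Let $\mathbf v(\theta):=(1,\theta,\dots,\theta^{n-1})^\top$. Take the rays of $\mathbf v(\theta)\mathbf v(\theta)^\top$, with $\theta>0$ for the first two cones and $\theta<0$ for the last two. These rays are extreme (see [10] for $\theta<0$). Given $\theta_1,\dots,\theta_{n-1}$, let $\mathbf c$ be the coefficient vector of $\prod_j(\theta-\theta_j)$. It is nonnegative when all $\theta_j<0$. In each case, $\mathbf c\mathbf c^\top$ is the required dual element for $k=n-1$. ∎

The next lemma lets us build lifts from non-closed cones.

**Lemma 2.3.** *Let $\mathcal D\neq\{0\}$ be a semialgebraic convex cone whose closure contains no line.*

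1. *$\mathcal D$ is a linear image of a closed convex cone $\mathcal E$ with $\ell_{\mathcal E}\le\ell_{\mathcal D}+1$.*
2. *Suppose that every chain of faces of $\mathcal D$ has at most $p$ members of dimension at least two. Then each closed convex cone $\mathcal P\subseteq\mathcal D$ is contained in a closed convex cone $\mathcal P'\subseteq\mathcal D$ with $\ell_{\mathcal P'}\le p+2$.*

*Proof.* In item 1, set $\mathcal P:=\{0\}$. Choose a linear functional $h$ that is positive on $\operatorname{cl}\mathcal D\setminus\{0\}$. The set $B:=\{x\in\mathcal D\mid h(x)=1\}$ is bounded and convex. Being semialgebraic, it is a countable union of compact sets. Taking convex hulls, we write it as an increasing union of nonempty compact convex sets $B_k$, $k\geq 1$, with $\mathcal P\cap B\subseteq B_1$.

The set
$$\{(0,1)\}\cup\{(x/k,1)\mid k\ge1,\ x\in B_k\}$$
is compact and lies in a hyperplane that misses the origin, so it generates a closed convex cone. That cone is the epigraph of a lower semicontinuous sublinear function $\psi\ge0$ with domain $\mathcal D$, and $\psi\le1$ on $B_1$. Put $\varphi:=\psi+\|\cdot\|_2$. Then
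$$\varphi(x+y)<\varphi(x)+\varphi(y)\quad\text{for linearly independent }x,y\in\mathcal D.\tag{2.3}$$

For item 1, let $\mathcal E$ be the epigraph of $\varphi$, which projects onto $\mathcal D$. Let $\mathcal F$ be a face of $\mathcal E$ with $\dim\mathcal F\ge2$. By (2.3), $\mathcal F$ is not contained in the graph of $\varphi$. Thus it contains a point $(x,\varphi(x))+(0,c)$ with $c>0$, and so $(0,1)\in\mathcal F$. It follows that $\mathcal F$ is the full preimage in $\mathcal E$ of its projection, and that this projection is a nonzero face of $\mathcal D$. A chain of faces of $\mathcal E$ therefore has at most $\ell_{\mathcal D}-1$ members of dimension at least two, and at most two others.

For item 2, choose $c$ with $\varphi\le ch$ on $\mathcal P$, and set
$$\mathcal P':=\{x\in\mathcal D\mid\varphi(x)\le ch(x)\}.$$
This is a closed convex cone. Let $\mathcal F$ be a face of $\mathcal P'$ with $\dim\mathcal F\ge2$, let $x\in\operatorname{ri}\mathcal F$, and let $\mathcal G:=\operatorname{face}_{\mathcal D}(x)=\operatorname{face}_{\mathcal D}(\mathcal F)$. Since $x$ is a sum of two linearly independent elements of $\mathcal F$, (2.3) gives $\varphi(x)<ch(x)$.

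The convex function $\varphi$ is continuous relative to $\operatorname{ri}\mathcal G$. Hence, for each $y\in\mathcal G\cap\mathcal P'$, we have $x-\varepsilon y\in\mathcal P'$ for small $\varepsilon>0$, and so $y\in\mathcal F$. Thus $\mathcal F=\mathcal G\cap\mathcal P'$. The map $\mathcal F\mapsto\mathcal G$ is therefore strictly increasing, which gives $\ell_{\mathcal P'}\le p+2$. ∎

## 3 The completely positive side

A *marked word* is a pair $(x,M)$ with $x\in[q]^t$ and $M\subseteq[t]$. For $y\in[q]^t$, let
$$\Delta_M(x,y):=|\{l\in M\mid x_l\ne y_l\}|.$$

**Lemma 3.1.** *Let $\nu>0$ be real and $m\ge2$ an integer, and suppose that $\delta:=(\ln m/\nu)^{1/3}<\frac1{15}$. Put $q:=\lceil1/\delta\rceil$ and $t:=\lfloor\nu/q\rfloor$. For every coloring of the marked words with at most $m$ colors, there are $d\ge(1-15\delta)\nu^2/2$ marked words $(y^1,M^1),\dots,(y^d,M^d)$ of one color such that*
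$$\Delta_{M^j}(y^j,y^k)\in\{1,2\}\quad\text{for all }j\ne k.\tag{3.1}$$

*Proof.* Put $b:=\lceil\delta^2\nu/2\rceil$. We have $q\delta\le\frac{16}{15}$ and $\delta\nu\ge(\ln2)/\delta^2\ge10/\delta$, so $7q\le0.8\,\delta\nu$. Consequently,
$$q(t-6b)\ge\nu-3q\delta^2\nu-7q\ge(1-4\delta)\nu>0,\qquad m^{1/b}\le e^{2\delta}\le1+\tfrac52\delta.\tag{3.2}$$
Let $R$ be a color class containing at least a fraction $1/m$ of the marked words with $|M|=2b$.

A *box* of type $(s,h,e)$ is a tuple $(x,S,H,E)$, where $x\in[q]^t$ and $S,H,E$ are disjoint subsets of $[t]$ of sizes $s,h,e$. Call it *occupied* if some $(y,M)\in R$ satisfies
$$y_l=x_l\ \text{ for all }l\notin E,\qquad S\subseteq M\subseteq S\cup H.$$
Let $p(s,h,e)$ be the probability that a uniformly random box of this type is occupied. An occupied box stays occupied if we enlarge $E$, enlarge $H$, or move an element from $S$ to $H$. Performing these operations at random shows that none of the corresponding changes of type decreases $p$.

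Set $p_k:=p(2b-2k,4k,2k)$ for $0\le k\le b$. Then $1/m\le p_0\le\dots\le p_b\le1$. By (3.2), some $k<b$ satisfies
$$p_{k+1}-p_k\le\tfrac52\delta\,p_k.$$
Fix this $k$ and put $(s,h,e):=(2b-2k-2,\,4k+2,\,2k)$, so that
$$p_k=p(s+2,h-2,e),\qquad p_{k+1}=p(s,h+2,e+2).$$
A box of type $(s,h,e)$ leaves $N\ge t-6b+4$ positions outside $S\cup H\cup E$.

Choose uniformly a box $(x,S,H,E)$ of this type and a two-element set $I$ among those $N$ positions. Obtain $x'$ from $x$ by resampling the letters on $I$ uniformly. Let $O_1,\dots,O_5$ be the events that the following boxes, in order, are occupied:
$$(x,S,H,E),\quad(x,S,H,E\cup I),\quad(x',S,H,E),\quad(x',S,H\cup I,E),\quad(x',S\cup I,H,E).$$
Each box is uniformly distributed within its type, so all five probabilities lie in $[p_k,p_{k+1}]$. Moreover,
$$O_1\subseteq O_2\supseteq O_3\subseteq O_4\supseteq O_5.$$
It follows that
$$\Pr(O_1\setminus O_5)\le\Pr(O_2\setminus O_3)+\Pr(O_4\setminus O_5)\le2(p_{k+1}-p_k)\le5\delta\Pr(O_1).$$

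We can therefore fix an occupied box $(x,S,H,E)$ for which $O_5$ fails for at most a fraction $5\delta$ of the $q^2\binom N2$ choices of $(I,x')$. Discard these choices. Discard also those for which $x'$ agrees with $x$ somewhere on $I$, which form a fraction at most $2/q\le2\delta$. By (3.2), the number $d$ of remaining choices satisfies
$$d\ge(1-7\delta)q^2\binom N2\ge(1-7\delta)(1-4\delta)^2\frac{\nu^2}2\ge(1-15\delta)\frac{\nu^2}2.$$

List the remaining choices as $(I^j,x^j)$. The word $x^j$ differs from $x$ exactly on $I^j$. Choose $(y^j,M^j)\in R$ witnessing $O_5$ for this choice. Then $y^j=x^j$ outside $E$, and $I^j\subseteq M^j\subseteq S\cup H\cup I^j$.

For $j\ne j'$, the words $y^j$ and $y^{j'}$ both agree with $x$ on $S\cup H$. They cannot agree with each other on all of $I^j$, since that would force $(I^{j'},x^{j'})=(I^j,x^j)$. As $|I^j|=2$, this proves (3.1). ∎

We now attach a face of $\mathcal{CP}^n$ to each marked word. Let $r\in\{1,2\}$ and $rqt\le n$. Split $\mathbf u\in\mathbb R^n$ into blocks $\mathbf u^1,\dots,\mathbf u^r\in\mathbb R^{[t]\times[q]}$ and a remainder $\mathbf u^0$. For $y\in[q]^t$, let $\chi(y)$ be the indicator vector of $\{(l,y_l)\mid l\in[t]\}$. For $\mathbf w\in\mathbb R^r_+$, define
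$$\mathbf X(y,\mathbf w):=\mathbf u\mathbf u^\top,\quad\text{where }\mathbf u^0=\mathbf 0\text{ and }\mathbf u^k=w_k\chi(y)\text{ for }k\in[r].$$
Finally, let
$$\mathcal Z(x,M):=\{\mathbf X(y,\mathbf w)\mid\Delta_M(x,y)\in\{1,2\},\ \mathbf w\in\mathbb R^r_+\}.$$

**Lemma 3.2.** *Let $\mathbf w,\mathbf w'\in\mathbb R^r_+$, where $\mathbf w'$ is not a scalar multiple of $\mathbf w$. Then some face of $\mathcal{CP}^n$ contains $\mathcal Z(x,M)$ and $\mathbf X(x,\mathbf w)$ but not $\mathbf X(x,\mathbf w')$.*

*Proof.* For $\mathbf v\in\mathbb R^{[t]\times[q]}$, put $\sigma_l(\mathbf v):=\sum_av_{la}$. The quadratic form
$$\|\mathbf u^0\|^2+\sum_{k,k'\in[r]}\sum_{l}\sum_{a\ne a'}u^k_{la}u^{k'}_{la'}+\sum_{k\in[r]}\sum_l\big(\sigma_l(\mathbf u^k)-\sigma_1(\mathbf u^k)\big)^2$$
is copositive. At a zero, at most one letter is used in each position $l$ across all blocks, and $\sigma_l(\mathbf u^k)$ does not depend on $l$. Thus the form exposes the face $\mathcal F$ generated by all the matrices $\mathbf X(y,\mathbf w'')$.

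Choose $\mathbf c\in\mathbb R^r$ with $\mathbf c^\top\mathbf w=0$ and $\mathbf c^\top\mathbf w'\ne0$. Put $\mathbf v:=\sum_{k\in[r]}c_k\mathbf u^k$ and $\zeta(\mathbf v):=\sum_{l\in M}\sum_{a\ne x_l}v_{la}$. The quadratic form
$$\mathbf u\mapsto\big(\zeta(\mathbf v)-\sigma_1(\mathbf v)\big)\big(\zeta(\mathbf v)-2\sigma_1(\mathbf v)\big)$$
defines a linear functional on $\mathcal S^n$. Its value at $\mathbf X(y,\mathbf w'')$ is
$$(\mathbf c^\top\mathbf w'')^2\big(\Delta_M(x,y)-1\big)\big(\Delta_M(x,y)-2\big)\ge0.$$
Its kernel therefore cuts out a face of $\mathcal F$, which is also a face of $\mathcal{CP}^n$. Since $\Delta_M(x,x)=0$, this face has the stated properties. ∎

**Theorem 3.3.** *Let $m\ge2$ and $\delta:=(\ln m/n)^{1/3}$. Every lift of $\mathcal{CP}^n$ with at most $m$ factors satisfies*
$$\max_i\ell_{\mathcal K_i}\ge(1-15\delta)\frac{n^2}2,\qquad\max_i\ell_{\rm poly}(\mathcal K_i)\ge(1-20\delta)\frac{n^2}4.$$

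*Proof.* For the first bound, we may assume $\delta<\frac1{15}$. Take $q,t$ from Lemma 3.1 with $\nu=n$, and let $r=1$. Apply Lemma 3.2 with $\mathbf w=0$ and $\mathbf w'=1$, followed by Lemma 2.1. This lets us color each marked word $(x,M)$ with an index $i$ such that
$$z_i(\mathbf X(x,1))\notin\mathcal G_i(\mathcal Z(x,M)).$$

Let $(y^1,M^1),\dots,(y^d,M^d)$ be the marked words of color $i$ supplied by Lemma 3.1. Put $\mathcal Y_j:=\{\mathbf X(y^k,1)\mid k\le j\}$ for $0\le j\le d$. By (3.1), $\mathcal Y_{j-1}\subseteq\mathcal Z(y^j,M^j)$, so $z_i(\mathbf X(y^j,1))\notin\mathcal G_i(\mathcal Y_{j-1})$. Therefore
$$\mathcal G_i(\mathcal Y_0)\subsetneq\mathcal G_i(\mathcal Y_1)\subsetneq\dots\subsetneq\mathcal G_i(\mathcal Y_d),$$
which proves the first bound.

For the second bound, we may assume $\delta<\frac1{20}$. Take $q,t$ from Lemma 3.1 with $\nu=n/2$; the parameter of that lemma is then $2^{1/3}\delta<\frac1{15}$. Let $r=2$, and write $\mathbf X_\theta(x):=\mathbf X(x,(1,\theta))$ for $\theta\ge0$. For fixed $(x,M)$, Lemmas 3.2 and 2.1 show that the tuples
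$$\Big(\mathcal G_i\big(\mathcal Z(x,M)\cup\{\mathbf X_\theta(x)\}\big)\Big)_i,\qquad\theta\ge0,$$
are pairwise distinct. Color $(x,M)$ with an index $i$ for which the $i$th entry takes infinitely many values. For any $\mathcal Y\subseteq\mathcal Z(x,M)$, that entry is the smallest face containing $\mathcal G_i(\mathcal Z(x,M))$ and $\mathcal G_i(\mathcal Y\cup\{\mathbf X_\theta(x)\})$. Hence the latter face also takes infinitely many values.

Lemma 3.1 gives $d\ge(1-19\delta)n^2/8$ marked words of one color $i$ satisfying (3.1). Put
$$\mathcal Y_j:=\{\mathbf X_\theta(y^k)\mid k\le j,\ \theta\ge0\}.$$
Again $\mathcal Y_{j-1}\subseteq\mathcal Z(y^j,M^j)$. Thus infinitely many faces lie between $\mathcal G_i(\mathcal Y_{j-1})$ and $\mathcal G_i(\mathcal Y_j)$ for each $j\in[d]$. In particular, no face containing $\mathcal G_i(\mathcal Y_1)$ is polyhedral.

Insert one face strictly between each two consecutive members of $\mathcal G_i(\mathcal Y_1),\dots,\mathcal G_i(\mathcal Y_d)$. This gives a chain of $2d-1$ non-polyhedral faces. Since $\delta n^2\ge(\ln2)/\delta^2\ge4$, we have $2d-1\ge(1-20\delta)n^2/4$. ∎

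**Remark 3.4.** The proof of the first bound applies to every closed convex subcone of $\mathcal{CP}^n$ that contains $\mathbf u\mathbf u^\top$ for all $\mathbf u\in\{0,1\}^n$. This includes the cone generated by the correlation polytope.

Unlike the results of [15], however, Theorem 3.3 does not extend to $\mathcal{DNN}^n$. Its $\binom n2$ off-diagonal sign constraints fit into $\lfloor n/2\rfloor$ orthants of dimension at most $n$. The same grouping works for $\mathcal{SPN}^n$. Together with Lemma 2.2, this gives
$$\lambda(\mathcal{DNN}^n,m)=\lambda(\mathcal{SPN}^n,m)=n+1\qquad(n\ge2,\ m\ge\lfloor n/2\rfloor+1).$$

We next show that exponentially many factors do shorten the chains of $\mathcal{CP}^n$.

**Lemma 3.5.** *Let $\mathbf B\in\mathbb R^{n\times p}$, $J\subseteq[n]$, and $\mathbf Y\in\mathcal S^n$, with $\operatorname{range}\mathbf Y\subseteq\operatorname{range}\mathbf B$ and $\mathbf Y_J=\mathbf O$. For small $|\varepsilon|$, we can write $\mathbf B\mathbf B^\top+\varepsilon\mathbf Y=\mathbf B_\varepsilon\mathbf B_\varepsilon^\top$ so that, in passing from $\mathbf B$ to $\mathbf B_\varepsilon$, the rows in $J$ are unchanged, zero rows stay zero, and entrywise positive rows stay positive.*

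*Proof.* Write $\mathbf Y=\mathbf B\mathbf C\mathbf B^\top$ with $\mathbf C$ symmetric. Decompose $\mathbb R^p$ into the span of the rows of $\mathbf B$ indexed by $J$ and its orthogonal complement. In this decomposition, $\mathbf Y_J=\mathbf O$ means $\mathbf C_{11}=\mathbf O$. Thus $\mathbf I+\varepsilon\mathbf C=\mathbf L_\varepsilon\mathbf L_\varepsilon^\top$, where
$$\mathbf L_\varepsilon:=\begin{pmatrix}\mathbf I&\mathbf O\\ \varepsilon\mathbf C_{21}&(\mathbf I+\varepsilon\mathbf C_{22}-\varepsilon^2\mathbf C_{21}\mathbf C_{12})^{1/2}\end{pmatrix}.$$
Since $\mathbf L_\varepsilon\to\mathbf I$, the matrix $\mathbf B_\varepsilon:=\mathbf B\mathbf L_\varepsilon$ has the required properties. ∎

**Proposition 3.6.**

1. *For every integer $0\le k\le n$, we have $\lambda(\mathcal{CP}^n,2^k)\le T_{n-k}+n+2$.*
2. *$\mathcal{CP}^n$ is a sum of $n!$ closed convex cones $\mathcal K_i$ with $\ell_{\mathcal K_i}\le n+1$.*

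*Proof.* For item 1, put $J:=[n]\setminus[k]$. For $S\subseteq[k]$, let $\mathcal D_S$ be the convex cone generated by the matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\ge\mathbf 0$ and $\operatorname{supp}\mathbf u\cap[k]=S$. These cones are semialgebraic, and their sum is $\mathcal{CP}^n$.

For a face $\mathcal F$ of $\mathcal D_S$, let $V(\mathcal F)$ be the common range of the matrices in $\operatorname{ri}\mathcal F$. It contains the range of every matrix in $\operatorname{span}\mathcal F$. Let $U(\mathcal F):=\{\mathbf Y_J\mid\mathbf Y\in\operatorname{span}\mathcal F\}$.

Suppose that two faces $\mathcal F\subseteq\mathcal F'$ have the same $V$ and $U$. Take $\mathbf X=\mathbf B\mathbf B^\top\in\operatorname{ri}\mathcal F$, where the columns of $\mathbf B$ are vectors $\mathbf u$ as above. Given $\mathbf Y'\in\mathcal F'$, choose $\mathbf Y\in\operatorname{span}\mathcal F$ with $\mathbf Y_J=\mathbf Y'_J$. By Lemma 3.5, both matrices $\mathbf X\pm\varepsilon(\mathbf Y'-\mathbf Y)$ lie in $\mathcal D_S$ for small $\varepsilon>0$. Their sum lies in $\mathcal F$, so both lie in $\mathcal F$. Hence $\mathbf Y'\in\operatorname{span}\mathcal F$, and $\mathcal F'=\mathcal F$.

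It follows that $\dim V+\dim U$ strictly increases along chains, so $\ell_{\mathcal D_S}\le n+T_{n-k}+1$. Applying item 1 of Lemma 2.3 to each nonzero $\mathcal D_S$ gives the required lift.

For item 2, let $\mathcal D$ be generated by the matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\ge\mathbf 0$ and $\operatorname{supp}\mathbf u=[s]$ for some $s\in[n]$. Write a nonzero $\mathbf X\in\mathcal D$ as a sum $\sum_j\mathbf u_j\mathbf u_j^\top$ of generators, where $\mathbf u_1$ has the largest support $[s]$. For each $j>1$ in turn, replace $(\mathbf u_1,\mathbf u_j)$ by
$$(\cos\alpha\,\mathbf u_1-\sin\alpha\,\mathbf u_j,\ \ \sin\alpha\,\mathbf u_1+\cos\alpha\,\mathbf u_j)$$
with small $\alpha>0$, a device familiar from the study of the interior of $\mathcal{CP}^n$ (cf. [4]). This preserves $\mathbf X$ and makes every support equal to $[s]$.

Lemma 3.5 with $J=\emptyset$ now shows that $\operatorname{face}_{\mathcal D}(\mathbf X)$ contains every $\mathbf Y\in\mathcal D$ with $\operatorname{range}\mathbf Y\subseteq\operatorname{range}\mathbf X$. Thus $\dim V$ strictly increases along chains of faces of $\mathcal D$. A face of dimension at least two has $\dim V\ge2$, so a chain has at most $n-1$ such members.

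Apply item 2 of Lemma 2.3 to the closed cone $\mathcal P\subseteq\mathcal D$ generated by the matrices $\mathbf u\mathbf u^\top$ with $u_1\ge\dots\ge u_n\ge0$. We obtain a closed convex cone $\mathcal P'$ with $\mathcal P\subseteq\mathcal P'\subseteq\mathcal{CP}^n$ and $\ell_{\mathcal P'}\le n+1$. Its $n!$ images under permutations of the coordinates sum to $\mathcal{CP}^n$. ∎

**Corollary 3.7.** *For a sequence $(m_n)$ of positive integers,*
$$\lim_{n\to\infty}\frac{\lambda(\mathcal{CP}^n,m_n)}{T_n}=1\quad\Longleftrightarrow\quad\ln m_n=o(n).$$
*For $n\ge2$, we have $\lambda(\mathcal{CP}^n,m)\in\{n+1,n+2\}$ if $m\ge2^n$, and $\lambda(\mathcal{CP}^n,m)=n+1$ if $m\ge n!$.*

*Proof.* If $\ln m_n=o(n)$, use Theorem 3.3 with $m=\max\{m_n,2\}$ and the trivial bound $\lambda\le T_n+1$. Otherwise, there is an $\alpha\in(0,1)$ such that $m_n\ge2^{\lfloor\alpha n\rfloor}$ for infinitely many $n$. Along these $n$, Proposition 3.6 bounds the ratio by $(1-\alpha)^2+o(1)$. The last two assertions follow from Proposition 3.6 and Lemma 2.2. ∎

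## 4 The copositive side

Proposition 3.6 does not control the non-exposed faces of the dual factors, so $\mathcal{COP}^n$ needs its own construction. We start from part of Dickinson and Hildebrand's description of its minimal faces, and include a short proof.

**Lemma 4.1** ([5]). *Let $\mathbf A\in\mathcal{COP}^n$ and $\mathbf B\in\mathcal S^n$. Suppose that $(\mathbf B\mathbf v)_k=0$ whenever $\mathbf v$ is a zero of $\mathbf A$ and $(\mathbf A\mathbf v)_k=0$. Then $\mathbf A-\varepsilon\mathbf B\in\mathcal{COP}^n$ for all small $\varepsilon>0$.*

*Proof.* Otherwise, there are $\varepsilon_j\downarrow0$ such that the quadratic form of $\mathbf C_j:=\mathbf A-\varepsilon_j\mathbf B$ has a negative minimum $\mu_j$ on the standard simplex, attained at $\mathbf v_j$. Passing to a subsequence, we may assume that $\mathbf v_j$ converges to a zero $\mathbf v$ of $\mathbf A$ and that $\operatorname{supp}\mathbf v\subseteq\operatorname{supp}\mathbf v_j$.

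Optimality gives $(\mathbf C_j\mathbf v_j)_k=\mu_j$ for $k\in\operatorname{supp}\mathbf v_j$, so $\mathbf v^\top\mathbf C_j\mathbf v_j=\mu_j<0$. But (2.1) and the hypothesis give $\mathbf C_j\mathbf v\ge\mathbf 0$ for large $j$, a contradiction. ∎

From now on, let $n\ge2$. Define
$$W:=\{\mathbf u\mid u_1\ge\dots\ge u_n\ge0\},\qquad\mathcal Q:=\{\mathbf A\in\mathcal S^n\mid\mathbf u^\top\mathbf A\mathbf u\ge0\text{ for all }\mathbf u\in W\}.$$
The cone $W$ is generated by the basis $\mathbf f_k:=\mathbf e_1+\dots+\mathbf e_k$, $k\in[n]$, and $\mathcal Q$ is the copositive cone with respect to this basis. For $\mathbf A\in\mathcal Q$, put
$$Z(\mathbf A):=\{\mathbf u\in W\mid\mathbf u^\top\mathbf A\mathbf u=0\},\qquad\Sigma(\mathbf A):=\{(\mathbf u,k)\in Z(\mathbf A)\times[n]\mid\mathbf f_k^\top\mathbf A\mathbf u=0\}.$$
Applied in this basis, (2.1) gives $\mathbf f_k^\top\mathbf A\mathbf u\ge0$ for $\mathbf u\in Z(\mathbf A)$. Hence, for $\mathbf A,\mathbf B\in\mathcal Q$,
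$$Z(\mathbf A+\mathbf B)=Z(\mathbf A)\cap Z(\mathbf B),\qquad\Sigma(\mathbf A+\mathbf B)=\Sigma(\mathbf A)\cap\Sigma(\mathbf B).\tag{4.1}$$

There are $n!$ maps $\tau:[n]\to[n]$ with $\tau(s)\ge s$ for all $s$. For each of them, let $\mathcal D_\tau$ consist of $\mathbf O$ and all $\mathbf A\in\mathcal Q$ with the following two properties:

- **(a)** $Z(\mathbf A)=W\cap V$ for some subspace $V$ of dimension at most $n-2$.
- **(b)** For $s,k\in[n]$ and $\mathbf u\in Z(\mathbf A)$ with support $[s]$, we have $(\mathbf u,k)\in\Sigma(\mathbf A)$ if and only if $k\le\tau(s)$.

**Lemma 4.2.** *Each $\mathcal D_\tau$ is a nonzero semialgebraic convex cone with $\ell_{\mathcal D_\tau}\le n$.*

*Proof.* The set contains the identity matrix, is semialgebraic by the Tarski–Seidenberg theorem, and is a convex cone by (4.1).

Suppose that $\mathbf A,\mathbf B\in\mathcal D_\tau\setminus\{\mathbf O\}$ satisfy $Z(\mathbf A)=Z(\mathbf B)$. Then $\Sigma(\mathbf A)=\Sigma(\mathbf B)$ by (b). Lemma 4.1, applied in the basis $(\mathbf f_k)$, gives $\mathbf A-2\varepsilon\mathbf B\in\mathcal Q$ for some $\varepsilon>0$. Put $\mathbf C:=\mathbf A-\varepsilon\mathbf B$. Applying (4.1) to
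$$2\mathbf C=\mathbf A+(\mathbf A-2\varepsilon\mathbf B)\quad\text{and}\quad\mathbf A=\mathbf C+\varepsilon\mathbf B$$
shows that $\mathbf C$ and $\mathbf A$ have the same sets $Z$ and $\Sigma$. Thus $\mathbf C\in\mathcal D_\tau$, and $\mathbf B\in\operatorname{face}_{\mathcal D_\tau}(\mathbf A)$.

Now let $\mathcal F\subsetneq\mathcal F'$ be nonzero faces, and take $\mathbf A\in\operatorname{ri}\mathcal F$ and $\mathbf B\in\operatorname{ri}\mathcal F'$. By (2.2) and (4.1), $Z(\mathbf B)\subseteq Z(\mathbf A)$. The inclusion is strict by the preceding paragraph. Property (a) gives $Z=W\cap\operatorname{span}Z$ for both sets, so
$$0\le\dim\operatorname{span}Z(\mathbf B)<\dim\operatorname{span}Z(\mathbf A)\le n-2.$$
A chain therefore has at most $n-1$ nonzero faces. ∎

Let $\mathcal R\cong\mathbb R^n_+$ be the cone of matrices in $\mathcal N^n$ that vanish outside the last row and column.

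**Lemma 4.3.** *We have $\mathcal{COP}^n\subseteq\mathcal S^n_+\cup\mathcal R\cup\bigcup_\tau\mathcal D_\tau$.*

*Proof.* Let $\mathbf A\in\mathcal{COP}^n$. If $Z(\mathbf A)=\{\mathbf 0\}$, then $\mathbf A$ lies in every $\mathcal D_\tau$. Otherwise, let $[r]$ be the largest support of a vector in $Z(\mathbf A)$. By (2.1), $\mathbf A_{[r]}\succeq\mathbf O$. Hence $Z(\mathbf A)=W\cap V$, where $V:=\ker\mathbf A_{[r]}\times\{\mathbf 0\}\subseteq\mathbb R^n$.

If $r=n$, then $\mathbf A\in\mathcal S^n_+$. If $r<n$ and $\dim V=n-1$, then $\mathbf A_{[n-1]}=\mathbf O$, and copositivity gives $\mathbf A\in\mathcal R$. In all remaining cases (a) holds, and we only need to choose $\tau$.

Let $\mathbf u,\mathbf u'\in Z(\mathbf A)$ have the same support $[s]$. For small $\varepsilon>0$, the vector $\mathbf u-\varepsilon\mathbf u'$ is nonnegative and lies in $V$, so it is a zero of $\mathbf A$. By (2.1),
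$$\mathbf A\mathbf u\ge\varepsilon\mathbf A\mathbf u'\ge\mathbf 0.$$
By symmetry, $\mathbf A\mathbf u$ and $\mathbf A\mathbf u'$ have the same support. The partial sums $\mathbf f_k^\top\mathbf A\mathbf u$ are nondecreasing in $k$ and vanish for $k\le s$. They therefore vanish exactly for $k\le\tau(s)$, where $\tau(s)\ge s$ depends only on $\mathbf A$ and $s$. Setting $\tau(s):=s$ for the supports that do not occur, we obtain $\mathbf A\in\mathcal D_\tau$. ∎

**Theorem 4.4.** *If $n\ge2$ and $m\ge n!\,(n!+2)$, then $\lambda(\mathcal{COP}^n,m)=n+1$.*

*Proof.* Let $\mathcal H:=\mathcal S^n_++\mathcal R+\sum_\tau\mathcal D_\tau$. By Lemma 4.3, $\mathcal{COP}^n\subseteq\mathcal H\subseteq\mathcal Q$. The permuted copies of $W$ cover $\mathbb R^n_+$, so
$$\mathcal{COP}^n=\bigcap_{\mathbf P}\mathbf P\mathcal H\mathbf P^\top,$$
where $\mathbf P$ ranges over the permutation matrices.

The closed cone $\mathcal Q$ contains no line. By Lemma 4.2 and item 1 of Lemma 2.3, $\mathcal H$ is therefore a linear image of a product of $n!+2$ closed convex cones, none of which has a chain longer than $n+1$. Take one copy of this product for each $\mathbf P$, and let $\mathcal L$ be the subspace on which the $n!$ permuted images agree. Mapping to their common value gives the required lift. The lower bound is Lemma 2.2. ∎

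Call the lift (1.1) *strictly feasible* if $\mathcal L$ meets the relative interior of the product cone. Every lift becomes strictly feasible after each factor is replaced by a suitable face. For such lifts, Theorem 3.3 has the following consequence.

**Corollary 4.5.** *Let $m\ge2$. For every strictly feasible lift of $\mathcal{COP}^n$ with at most $m$ factors, both bounds of Theorem 3.3 hold with $\mathcal K_i^*$ in place of $\mathcal K_i$.*

*Proof.* Let $\mathcal K$ be the product cone. By [18, Corollary 16.4.2], $(\mathcal K\cap\mathcal L)^*=\mathcal K^*+\mathcal L^\perp$. Thus $\mathbf X\in\mathcal{CP}^n$ if and only if $\pi^*\mathbf X\in\mathcal K^*+\mathcal L^\perp$.

Since $\pi(\mathcal L)=\mathcal S^n$, each $y$ in $\mathcal L':=\operatorname{range}\pi^*+\mathcal L^\perp$ determines a unique $\mathbf X$ with $\pi^*\mathbf X-y\in\mathcal L^\perp$. The map $y\mapsto\mathbf X$ is linear and sends $\mathcal K^*\cap\mathcal L'$ onto $\mathcal{CP}^n$. This is a lift with factors $\mathcal K_i^*$, to which Theorem 3.3 applies. ∎

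**Remark 4.6.** There is an obstacle to proving the same bounds for the factors themselves. For $\mathbf A\in\mathcal{COP}^n$, let $V_k(\mathbf A)$ be the span of its zeros $\mathbf v$ with $(\mathbf A\mathbf v)_k=0$. By (2.1) and Lemma 4.1, a copositive matrix $\mathbf B$ lies in $\operatorname{face}_{\mathcal{COP}^n}(\mathbf A)$ exactly when $V_k(\mathbf A)\subseteq V_k(\mathbf B)$ for all $k$. The faces of $\mathcal{COP}^n$ therefore embed in a product of $n$ posets whose chains have length at most $n+1$. So the order embedding of faces induced by a lift cannot by itself force a long chain when $m\ge n$.

## 5 Conclusion

The longest chain of faces of $\mathcal{CP}^n$ survives, up to a factor $1-o(1)$, in some factor of every lift with $2^{o(n)}$ factors, and this range is sharp. Lifts thus separate $\mathcal{CP}^n$ from $\mathcal{DNN}^n$, although $\ell_{\mathcal K}$ and $\ell_{\rm poly}(\mathcal K)$ agree on the two cones. When the number of factors is unrestricted and $n\ge2$, the optimal chain length is $n+1$ for each of $\mathcal{CP}^n$, $\mathcal{DNN}^n$, $\mathcal{SPN}^n$, and $\mathcal{COP}^n$. We make no claim that the factors constructed here are computationally tractable.

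Two questions remain open. The first is whether the leading term $n^2/4$ in our bound on the distance to polyhedrality is optimal. The second is whether $\lambda(\mathcal{COP}^n,m)$ stays quadratic for every polynomially bounded $m$.
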